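# A short proof of consistency for the ensemble quantile classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

The ensemble quantile classifier passes differences of quantile distances to a metalearner and is fitted by minimizing a binomial loss. Its consistency theorems state that the population loss and the training loss of the fitted parameters both tend to the minimal population loss. Here both theorems are derived from one observation. When the inputs are rounded to a lattice, a single histogram controls the sample quantiles and the training loss for all parameter values at once. The only probabilistic result needed is the strong law of large numbers for relative frequencies. The convergence is shown to be almost sure, and the metalearner need only be continuous. Counterexamples show that the conventions on the parameter set used implicitly in the original proof cannot be dropped.

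## 1 Introduction

A class label $y\in\{1,2\}$ is to be predicted from an input $x\in\mathbb R^p$ that has distribution $P_k$ in class $k$. The median classifier of Hall et al. (2009) compares the distances from the components of $x$ to the class medians. The quantile classifier of Hennig and Viroli (2016) accommodates skewness by using $\theta$-quantiles and the distance of Koenker and Bassett (1978),
$$\rho_\theta(u)=u\,(\theta-\mathbf 1_{\{u<0\}}),\qquad 0<\theta<1 .$$
The ensemble quantile classifier (EQC) of Lai and McLeod (2020) also learns how the components should be combined.

The consistency proof of Lai and McLeod follows that of Hennig and Viroli. It begins with a perturbation inequality for $\rho_\theta$, whose bound grows with $|x_j|$, and deduces continuity of the population loss. Uniform convergence of the training loss is then argued by contradiction along a subsequence of parameters. That step uses an auxiliary empirical loss and the Glivenko–Cantelli theorem for sample quantiles of Mason (1982).

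The closest later argument is that of Berrettini et al. (2025), for a different objective and under a first moment condition. They treat the quantiles as free parameters and combine Mason's theorem with a uniform law of large numbers (van der Vaart, 1998, Example 19.8). That route can be adapted to EQC, but it leaves the work to two uniform limit theorems.

The present proof invokes neither theorem. It also needs no covering of the parameter set, no subsequence of estimators and no continuity of the population loss. It consists of one deterministic bound in terms of the error of a histogram.

The devices involved are classical. Partitioning the sample space to get uniformity over an equicontinuous family goes back at least to Ranga Rao (1962). The histogram converges by the argument of Scheffé (1947). Sample quantiles are located by the usual inversion of distribution functions (Serfling, 1980, Section 2.3), and the last step is the standard inequality for empirical risk minimization (Devroye et al., 1996, Lemma 8.2). The simplification comes from making one partition serve for both the quantiles and the loss.

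EQC is defined in Section 2 and the theorems are stated in Section 3. The complete proof is in Appendix A. Appendix B contains the counterexamples and is not used in the proof.

## 2 Ensemble quantile classifier

### 2.1 Quantile-difference transformation

Let $(x_i,y_i)$, $i\ge1$, be independent copies of $(x,y)$, with $\pi_k=\mathbb P(y=k)>0$. Among the first $n$ observations, let $\hat\pi_k$ be the proportion in class $k$ and let $\hat P_k$ be the empirical distribution of their inputs. Almost surely both classes appear eventually, and only such $n$ are considered.

The $j$-th marginal of $P_k$ has distribution function $F_{k,j}$ and quantile function $q_{k,j}(\theta)=\inf\{t:F_{k,j}(t)\ge\theta\}$. Thus
$$q_{k,j}(\theta)\le t\iff \theta\le F_{k,j}(t). \tag{1}$$
For $\theta=(\theta_1,\dots,\theta_p)$, the transformed input $Q_\theta(x)\in\mathbb R^p$ has components
$$\rho_{\theta_j}\bigl(x_j-q_{1,j}(\theta_j)\bigr)-\rho_{\theta_j}\bigl(x_j-q_{2,j}(\theta_j)\bigr),\qquad j=1,\dots,p. \tag{2}$$
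Replacing $P_k$ by $\hat P_k$ defines $\hat F_{k,j}$, $\hat q_{k,j}$ and $\hat Q_\theta$.

The two slopes of $\rho_\theta$ are $\theta-1$ and $\theta$, so
$$|\rho_\theta(u)-\rho_\theta(u')|\le|u-u'|. \tag{3}$$
No other property of $\rho_\theta$ is used. In particular, (2) is bounded in absolute value by $|q_{1,j}(\theta_j)-q_{2,j}(\theta_j)|$ for every $x$, as is visible in Figure 1 of Lai and McLeod (2020).

### 2.2 Metalearner and loss

The discriminant function is $\mathsf C(Q_\theta(x)\mid\beta)$, where $\mathsf C$ is the metalearner and $\beta=(\beta_0,\dots,\beta_p)$ includes the intercept. The main example is $\mathsf C(z\mid\beta)=\beta_0+\sum_j\beta_jz_j$. A transformed input $z$ from class $k$ incurs the binomial loss
$$L_k(z,\beta)=\log\bigl(1+e^{\mathsf C(z\mid\beta)}\bigr)-(k-1)\,\mathsf C(z\mid\beta).$$

## 3 Asymptotic consistency

The dimension $p$ is fixed, and $\eta=(\theta,\beta)$ ranges over a set $S\subset\Theta_1\times\dots\times\Theta_p\times B$. This allows a common level for all variables, or a finite grid of levels. The population and empirical losses are
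$$\Psi(\eta)=\sum_{k=1}^2\pi_k\int L_k\bigl(Q_\theta(x),\beta\bigr)\,dP_k(x),\qquad
\Psi_n(\eta)=\sum_{k=1}^2\hat\pi_k\int L_k\bigl(\hat Q_\theta(x),\beta\bigr)\,d\hat P_k(x).$$
Let $\tilde\eta$ be any minimizer of $\Psi$ over $S$. Let $\hat\eta_n\in S$ be any estimator with
$$\Psi_n(\hat\eta_n)\le\inf_S\Psi_n+r_n \tag{4}$$
for constants $r_n\to0$. Exact minimization is the case $r_n=0$. The tolerance is allowed because sample quantiles jump with $\theta$, so the infimum need not be attained.

**Assumption 1.** Each $\Theta_j\subset(0,1)$ is compact, and each $q_{k,j}:(0,1)\to\mathbb R$ is continuous at every point of $\Theta_j$.

**Assumption 2.** The metalearner $\mathsf C(z\mid\beta)$ is continuous in $(z,\beta)$, and $B=[-b,b]^{p+1}$ for some $b<\infty$.

These are the assumptions of Lai and McLeod (2020) in the form in which their proof uses them, with differentiability relaxed to continuity. Their wording bounds only the population weights and does not call $\Theta_j$ compact. However, the proof of their Lemma 4 takes the whole parameter set to be bounded, treats limits of parameter sequences as admissible, and uses consistency of the sample quantiles at every admissible level. Appendix B shows that both theorems become false, even in probability, if any one of these three conventions is abandoned.

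**Theorem 1.** *Under Assumptions 1 and 2, $\Psi(\hat\eta_n)\to\Psi(\tilde\eta)$ almost surely.*

Thus the fitted parameters attain the best population loss in the limit. The next theorem says that the training loss estimates this value.

**Theorem 2.** *Under Assumptions 1 and 2, $\Psi_n(\hat\eta_n)\to\Psi(\tilde\eta)$ almost surely.*

Theorems 1 and 2 of Lai and McLeod (2020) assert the same limits in probability, and so they follow. No moments or densities are assumed, the components of $x$ may be dependent, and $\tilde\eta$ need not be unique.

## 4 Discussion and conclusion

The proof compares the two losses at the same parameter value throughout. Only the input and the quantiles are perturbed, and (3) controls these perturbations uniformly in $x$. This is why no continuity of the losses in $\theta$ has to be established.

The loss enters only through the continuity of $L_k$, so the hinge loss is covered as well. A ridge or LASSO penalty whose coefficient tends to zero is absorbed by $r_n$. If the weights are unrestricted but their estimates are bounded in probability, both conclusions hold in probability, because inequality (5) below compares $\Psi_n$ with $\Psi$ only at $\tilde\eta$ and $\hat\eta_n$. The discontinuous 0–1 loss and the case of growing $p$ are not treated.

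## Appendix

## A Proof of consistency

Write $\Delta_n=\sup_{\eta\in S}|\Psi_n(\eta)-\Psi(\eta)|$.

*Proof of Theorems 1 and 2.* By the definitions of $\tilde\eta$ and $\hat\eta_n$,
$$\Psi(\tilde\eta)\le\Psi(\hat\eta_n)\le\Psi_n(\hat\eta_n)+\Delta_n\le\Psi_n(\tilde\eta)+\Delta_n+r_n\le\Psi(\tilde\eta)+2\Delta_n+r_n. \tag{5}$$
Both theorems therefore follow from Lemma 3. ∎

**Lemma 3.** *Under Assumptions 1 and 2, $\Delta_n\to0$ almost surely.*

*Proof.* Fix $\delta\in(0,1]$, and let $\bar x$ be $x$ with each component rounded up to a multiple of $\delta$. For $v\in\delta\mathbb Z^p$ put $f_k(v)=P_k\{\bar x=v\}$ and $\hat f_k(v)=\hat P_k\{\bar x=v\}$. Define the histogram error
$$D_n=\sum_{k=1}^2\Bigl(|\hat\pi_k-\pi_k|+\sum_v|\hat f_k(v)-f_k(v)|\Bigr).$$
By the strong law, almost surely $\hat\pi_k\to\pi_k$ and $\hat f_k(v)\to f_k(v)$ for all of the countably many pairs $(k,v)$. Since $f_k$ and $\hat f_k$ both sum to one, the inner sum equals $2\sum_v[f_k(v)-\hat f_k(v)]_+$. Its terms are dominated by the summable $f_k(v)$. Hence $D_n\to0$ almost surely. The rest of the argument is deterministic.

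*The histogram controls the quantiles.* Drop the subscripts $k,j$. Continuity at every point of a compact set is uniform over that set. So there is $\gamma>0$, common to all $k$ and $j$, such that $\theta\pm\gamma\in(0,1)$ and $|q(\theta\pm\gamma)-q(\theta)|\le\delta$ for all $\theta\in\Theta$. Suppose from now on that $D_n\le\gamma$.

Given $\theta\in\Theta$, let $s$ be the largest multiple of $\delta$ with $s<q(\theta-\gamma)$, and let $t$ be the smallest with $t\ge q(\theta+\gamma)$. Both are within $2\delta$ of $q(\theta)$. At multiples of $\delta$, the values of $F$ and $\hat F$ are sums of $f$ and $\hat f$ over the same cells, so they differ by at most $\gamma$. By (1),
$$\hat F(s)\le F(s)+\gamma<\theta\le F(t)-\gamma\le\hat F(t).$$
Thus $s<\hat q(\theta)\le t$, and
$$|\hat q(\theta)-q(\theta)|\le2\delta. \tag{6}$$

*The histogram controls the losses.* Let $M$ bound $|q_{1,j}-q_{2,j}|$ on $\Theta_j$ for every $j$. On the compact set $[-M-6,M+6]^p\times B$, the functions $L_1$ and $L_2$ are bounded in absolute value by some $H$. They also have a common modulus of continuity $\omega$ there for the maximum norm. Neither $H$ nor $\omega$ depends on $\delta$, and $\omega(u)\to0$ as $u\to0$.

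Take any $\eta\in S$ and $x\in\mathbb R^p$. By (3), $Q_\theta(\bar x)\in[-M,M]^p$. Both $Q_\theta(x)$ and $\hat Q_\theta(x)$ are within $6\delta$ of this point, because by (6) each of the two arguments of $\rho_{\theta_j}$ in (2) moves by at most $3\delta$. Substituting $Q_\theta(\bar x)$ in the two integrals shows that $\Psi(\eta)$ and $\Psi_n(\eta)$ are within $\omega(6\delta)$ of
$$\sum_{k,v}\pi_kf_k(v)\,L_k\bigl(Q_\theta(v),\beta\bigr)
\qquad\text{and}\qquad
\sum_{k,v}\hat\pi_k\hat f_k(v)\,L_k\bigl(Q_\theta(v),\beta\bigr),$$
respectively. These sums differ by at most $HD_n$, since $|\hat\pi_k\hat f_k-\pi_kf_k|\le|\hat\pi_k-\pi_k|\,\hat f_k+|\hat f_k-f_k|$. Therefore
$$\Delta_n\le2\,\omega(6\delta)+HD_n\qquad\text{whenever }D_n\le\gamma .$$
It follows that $\limsup_n\Delta_n\le2\,\omega(6\delta)$ almost surely. Taking $\delta=1,\frac12,\frac13,\dots$ completes the proof. ∎

## B Role of the conventions on the parameter set

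The three examples share one construction. Let $p=1$, $\pi_1=\pi_2=\frac12$ and $P_1=P_2$, so that $Q_\theta\equiv0$. Choose a smooth $g:\mathbb R\to[0,1]$ with $g(0)=0$ and $g(u)=1$ for $|u|\ge\frac12$. Define the smooth metalearner
$$\mathsf C(z\mid\beta)=1+g(\beta_0)\{1-2g(\beta_1z)\}.$$
The function $R(c)=\log(1+e^c)-c/2$ is strictly increasing for $c\ge0$, and $\Psi(\eta)=R(1+g(\beta_0))$. The minimal population loss is therefore $R(1)$, attained at the bounded weights $\tilde\beta=0$. Put $d=R(1)-R(0)>0$.

Let $E_n$ be an event on which some $\eta\in S$ has $\beta_0=1$ and $|\beta_1\hat Q_\theta(x_i)|\ge\frac12$ for all but at most $\sqrt n$ observations. Suppose that $\liminf\mathbb P(E_n)>0$. Then both theorems fail in probability for every estimator satisfying (4), as follows.

At such an $\eta$, the metalearner vanishes on all but $\sqrt n$ observations and is bounded on the rest. So $\Psi_n(\hat\eta_n)\le R(0)+o(1)$ on $E_n$, contrary to the conclusion of Theorem 2.

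Next, the binomial loss is 1-Lipschitz in $\mathsf C$ and $|\mathsf C-1|\le g(\beta_0)$. Hence, for every $\eta$,
$$\Psi_n(\eta)\ge R(1)-|\hat\pi_2-\tfrac12|-g(\beta_0).$$
With probability bounded away from zero for large $n$, this forces $g(\hat\beta_{n0})\ge d/2$. Then $\Psi(\hat\eta_n)\ge R(1+d/2)>R(1)$, contrary to the conclusion of Theorem 1.

It remains to exhibit such events in each case.

**Only the population weights are bounded.** Let $x$ be uniform on $(0,1)$ and $S=\{\frac12\}\times\mathbb R^2$. Almost surely the two sample medians differ and no observation is at their midpoint, which is the only zero of $\hat Q_{1/2}$. A large enough $\beta_1$ then gives $\mathbb P(E_n)=1$.

**The set of levels is not closed.** Let $x=-U^{-2}$ with $U$ uniform on $(0,1)$, and let $S=(0,1)\times[-1,1]^2$. The quantile function $-\theta^{-2}$ is continuous on $(0,1)$. Take $\theta=1/n$ and $\beta_1=1$. The sample quantiles are then the class minima $\hat q_k=-V_k^{-2}$, where $V_k$ is the least value of $U$ in class $k$.

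The pair $(nV_1,nV_2)$ converges in law to two independent exponential variables, so $|\hat q_1-\hat q_2|/n\to\infty$ in probability. This ratio equals $|\hat Q_\theta(x_i)|$ whenever $x_i\ge\max(\hat q_1,\hat q_2)$. The remaining observations form the initial run of equal labels in the ordered sample. That run is longer than $\sqrt n$ with probability at most $2^{1-\sqrt n}$. Hence $\mathbb P(E_n)\to1$.

**Only the restriction of the quantile function to $\Theta_1$ is continuous.** Let $x$ be uniform on $\{0,1\}$ and $S=\{\frac12\}\times[-1,1]^2$. The restriction of $q$ to a single level is trivially continuous. The two sample medians differ with probability tending to $\frac12$, and in that case $|\hat Q_{1/2}(x_i)|=\frac12$ for every $i$. Taking $\beta_1=1$ gives $\mathbb P(E_n)\to\frac12$.
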